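# Optimal storage capacity of driven thermal neurons: an exponential quantum advantage over reversible classical driving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can coherent dynamics raise the optimal storage capacity of an associative memory? We answer this for $N$ spin-1/2 neurons under Glauber dissipation with weak or vanishing dissipative couplings, by carrying out Gardner's optimization over the drive. The drive may be any many-body Hamiltonian, and its classical competitor any reversible logic, so that in both cases entropy leaves only through the bath. For independent baths of equilibrium polarization $b$, a static Hamiltonian stores almost all of $e^{RN}$ random patterns, stably and for an exponentially long time, whenever
$$R<\max_{0\le z\le b}\big[h(z)-h\big(\sqrt{2bz-z^2}\big)\big],$$
where $h(x)$ is the entropy of a qubit of polarization $x$. For $b\le1/2$ we prove that no drive has a larger exponent, even with entangled memories. For every $b>0$ the best classical drive has a strictly smaller exponent, and the ratio of the two optima tends to $2$ as $b\to0$. The separation persists for the dissipator of the fully connected open quantum Hopfield network with optimized couplings. As its temperature grows, Hamiltonians store more than $0.471$ bits per neuron and classical drives at most $0.402+o(1)$. Optimality of the formula for $b>1/2$ remains open.

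---

*Introduction*—An associative memory holds patterns as stable states of a noisy dynamics [1]. Gardner asked how many patterns can be held when the learning rule is left free [2]. In open quantum Hopfield networks, thermal spin flips compete with a Hamiltonian [3], and one would like to know whether coherence can increase this optimum.

Bödeker, Fiorelli and Müller [4] extended Gardner's program to such networks. They optimized the couplings in the dissipator, within mean-field and replica approximations, and found that a uniform transverse field only lowers the capacity. They left open whether other quantum networks show an advantage. If instead the whole channel is optimized, exponentially many stationary states are possible [5]. The same is true of classical stochastic maps, because the noise has then become a design choice. Other recent work treats particular quantum networks [6,7]. To compare optima, one has to constrain the noise and give both sides the same freedom to counter it.

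Here we let the drive be the learning rule, and compare arbitrary Hamiltonians with arbitrary reversible classical logic. Both can store exponentially many patterns, as dense associative memories do [8], so the figure of merit is the exponent. For weak dissipative couplings we prove that the quantum exponent is strictly larger. For independent baths of polarization at most $1/2$ we determine it exactly. The optimal memories are the stationary states of the transverse-field neuron of Ref. [4], with the sign of the field selected by the pattern being recalled.

Storage under unitary control was studied by Ben-Or, Gottesman and Hassidim [9], who showed that weak non-unital noise permits exponentially long computation. Müller-Hermes, Reeb and Wolf [10] defined and bounded the corresponding capacities for quantum information. Tanabe [11] treats classical memories under symmetric noise with dissipative repair. The classical capacity of thermal qubit channels without intermediate control is found in Ref. [12]. Closest to our upper bound is the work of Beigi and Mehrabi [13], who use a partial-pinching inequality to prove a many-qubit version of Mrs. Gerber's lemma [14] for a family of unital channels. We need such an inequality for non-unital noise, since it is cooling by the bath that sustains the memory.

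*The method: Gardner's program as an entropy balance*—Consider $N$ neurons evolving under a dissipator $\mathcal L$ and a drive.

- A *quantum drive* is a piecewise continuous, time-dependent Lindblad generator that annihilates the identity, interrupted by finitely many unital channels. This includes every Hamiltonian, of any range and strength.
- A *classical drive* acts on states diagonal in the $\sigma^z$ basis, through jump processes and stochastic maps that preserve the uniform distribution. This includes every reversible circuit, run at any speed and with randomized gates.

The drive may depend on the whole list of patterns, but it is not told which one is being recalled.

We call a rate $R$ *storable* if the following holds for every fixed time $t$. There are networks, drives and $p=\lceil e^{RN}\rceil$ initial states such that a measurement at time $t$ identifies the initial state, with average error tending to zero as $N\to\infty$. The optimal capacity is the supremum of the storable rates. This weak requirement makes upper bounds stronger, and our construction will satisfy a much stricter one.

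For an ensemble $\{q_\mu,\rho_\mu\}$, let $I=S(\sum_\mu q_\mu\rho_\mu)-\sum_\mu q_\mu S(\rho_\mu)$ be the Holevo information. Let $\dot S(\rho)=-\operatorname{tr}[\mathcal L(\rho)\ln\rho]$ be the rate of entropy change due to the dissipator. Suppose that constants $\lambda>0$ and $\chi\ge0$ satisfy
$$\lambda\sum_\mu q_\mu\dot S(\rho_\mu)\ \ge\ I-N\chi \tag{1}$$
for all ensembles of full-rank states. Information in excess of $N\chi$ then heats the memories. A drive cannot lower their entropy, the entropy cannot exceed $N\ln2$, and $I$ cannot increase. Integrating Eq. (1) therefore gives
$$I(t)\le N\Big(\chi+\frac{\lambda\ln2}{t}\Big). \tag{2}$$
The evolution preserves full rank, and Eq. (2) extends to all initial states by continuity. By the Holevo bound and Fano's inequality, the capacity is at most $\chi$. For classical drives, Eq. (1) is needed only for diagonal states.

*Open quantum Hopfield model*—We use the Glauber jump operators of Refs. [3,4], allowing for thresholds:
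$$\Gamma_{n,\pm}=f_\pm(\Theta_n)\sigma_n^\pm,\qquad f_\pm(\theta)^2=\frac{1\pm\tanh\theta}{2},\qquad \Theta_n=\theta_n+\sum_{j\ne n}w_{nj}\sigma_j^z. \tag{3}$$
The dissipator is $\mathcal L(\rho)=\sum_{n,\pm}\big(\Gamma_{n,\pm}\rho\Gamma_{n,\pm}^\dagger-\frac12\{\Gamma_{n,\pm}^\dagger\Gamma_{n,\pm},\rho\}\big)$. A $(b,\beta)$ *network* is one with
$$\|\tanh\Theta_n\|\le b,\qquad \sum_jw_{nj}^2\le\beta^2\qquad\text{for all }n.$$
For $b=1$ we allow $\theta_n=\pm\infty$, meaning constant rates. We write $R_Q(b,\beta)$ and $R_C(b,\beta)$ for the optimal capacities over these networks, with quantum and classical drives respectively.

The fully connected network of Ref. [4] at temperature $T=1/\beta$ has $\theta_n=0$ and $w_{nj}=\beta J_{nj}/\sqrt N$, with $\sum_jJ_{nj}^2=N$. It is a $(1,\beta)$ network. Its diluted version, with $C$ inputs per neuron, has $b=\tanh(\beta\sqrt C)$.

When $w=0$ and $\tanh\theta_n=b$, we speak of *independent baths of polarization $b$*. For a level splitting $\Delta$ and a bath temperature $T_{\rm bath}$, the condition $b\le1/2$ reads $k_BT_{\rm bath}\ge\Delta/\ln3$.

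To state the results, let $h(x)=-\sum_\pm\frac{1\pm x}2\ln\frac{1\pm x}2$. Put $\psi(u)=h(\sqrt u)$ for $0\le u\le1$, and $\psi(u)=\ln2-u/2$ for $u<0$. Define
$$g_b(z)=h(z)-\psi(2bz-z^2),\qquad \chi_Q(b)=\max_{0\le z\le b}g_b(z),\qquad \chi_C(b)=\max_{0\le z<b}\,(b-z)\operatorname{artanh}z. \tag{4}$$

*Dynamics of the overlaps*—Take independent baths and a pattern $\xi^\mu\in\{\pm1\}^N$. Under the field $H_\mu=-\Omega\sum_n\xi_n^\mu\sigma_n^x$, the stationary state is
$$\rho_\mu=\bigotimes_n\frac{1+m\,\xi_n^\mu\sigma_n^y+z\,\sigma_n^z}{2},\qquad z=\frac{b}{1+8\Omega^2},\qquad m=4\Omega z. \tag{5}$$
It has overlap $m$ with the pattern along $y$. Each Bloch vector has length $r=\sqrt{2bz-z^2}<1$.

A single Hamiltonian must act as $H_\mu$ near $\rho_\mu$ for many $\mu$ at once. We use the additive learning rule
$$H=\sum_{\mu=1}^p\Pi\,\Pi_\mu H_\mu\Pi_\mu\,\Pi. \tag{6}$$
The projector $\Pi_\mu$ is a step function of $\sum_n(m\xi_n^\mu\sigma_n^y+z\sigma_n^z)$, and $\Pi$ is a step function of $\sum_n\sigma_n^z$. Their thresholds, and all proofs, are given in the Supplemental Material.

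**Theorem 1.** *Take independent baths with $0<b\le1$. Fix $\Omega>0$ and $0<R<g_b(z)$, with $z$ as in Eq. (5), and draw $p=\lceil e^{RN}\rceil$ independent uniform patterns. There are constants $c,\delta,K>0$ such that, with probability tending to one, $\|H\|\le KN$ and all but a fraction $e^{-cN}$ of the patterns have the following property. If any channel is applied to a set $A$ of at most $\delta N$ neurons of $\rho_\mu$, the state evolves under $\mathcal L-i[H,\cdot]$ with*
$$\|\rho(t)-\rho_\mu\|_1\le K|A|\,e^{-t/2}+t\,e^{-cN}\qquad\text{for all }t\ge0. \tag{7}$$

The network thus repairs an extensive number of errors in time $O(\ln N)$. It then keeps $\operatorname{sign}\langle\sigma_n^y\rangle=\xi_n^\mu$ at every site for an exponentially long time.

The Hamiltonian (6) contains many-body terms. If the patterns may be designed, one can apply the theorem separately to blocks of $k$ neurons. This gives a $k$-body Hamiltonian with storage error at most $(N/k)te^{-ck}$, so $k=O(\ln N)$ suffices for any polynomial lifetime.

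*Storage capacity under arbitrary drives*—For $b\le1/2$, this construction cannot be improved.

**Theorem 2.** *Take independent baths with $0<b\le1/2$, any quantum drive and any ensemble of initial states. Let $\bar z$ be the average of $\langle\sigma_n^z\rangle$ over the neurons, the ensemble and the interval $[0,t]$. Then, for every $N$ and $t>0$,*
$$I(t)\le N\Big(g_b(\bar z)+\frac{\ln2}{t}\Big). \tag{8}$$

The heat flux into each bath is $(b-\bar z)\Delta/2$ on average. As $\Omega$ varies, $z$ covers $(0,b)$. For $b\le1/2$, Theorem 1 is therefore optimal at *every* field strength, among all drives that dissipate the same power. Time dependence, algorithmic cooling and entangled memories do not raise the exponent.

*Results*—We now include operator-valued rates and compare with classical drives.

**Theorem 3.** *There is a function $\varepsilon$, with $\varepsilon(0)=0$ and $\varepsilon(\beta)=O(\beta^{2/3}\ln\frac1\beta)$ as $\beta\to0$, such that the following hold.*

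*(i) For every $0<b\le1$,*
$$R_Q(b,\beta)\ \ge\ \chi_Q(b)\ >\ \chi_C(b)\ \ge\ R_C(b,\beta)-\varepsilon(\beta).$$

*(ii) For $0<b\le1/2$, one has $R_Q(b,\beta)\le\chi_Q(b)+\varepsilon(\beta)$. In particular $R_Q(b,0)=\chi_Q(b)$.*

*(iii) For $0<b\le1/2$,*
$$\frac{b^2}8\le R_C(b,\beta)\le\frac{b^2}8+\frac{b^4}4+\varepsilon(\beta),\qquad\quad \frac{b^2}4\le\chi_Q(b)=\frac{b^2}4+O(b^4).$$

For every $b$ and sufficiently small $\beta$, coherent driving thus stores exponentially more memories than any classical drive. At $\beta=0$, the ratio of the exponents is at least $4/3$ throughout $b\le1/2$, and it tends to $2$ as $b\to0$. In that limit coherence squares the number of memories, to leading order in the exponent. The reason is that transverse polarization relaxes half as fast as longitudinal polarization, so a weak signal written transversely generates half as much entropy.

The advantage does not depend on having thresholds.

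**Corollary 4.** *Take the fully connected dissipator of Ref. [4], with $\theta_n=0$ and $\sum_jJ_{nj}^2=N$. Optimize over the drive and over $J$, which need not be symmetric. At every $0<T<\infty$, static Hamiltonians store more than $0.471$ bits per neuron. As $T\to\infty$, classical drives store at most $0.402+O(T^{-2/3}\ln T)$ bits per neuron.*

This does not conflict with the decrease found in Ref. [4]. There the field is independent of the patterns, and the overlap is read along $z$.

*Conclusions and outlook*—When the drive is learned and the dissipative couplings are weak, coherence gives an exponential advantage in optimal storage capacity over reversible classical driving. For independent baths with $b\le1/2$, we have found the quantum optimum together with its dependence on the dissipated power.

We have not proved a matching upper bound for $b>1/2$. The one-neuron inequality used below holds for all $b$, so any improvement on $\chi_Q(b)$ with independent baths would need memories with correlated neurons. It also remains open how much of the advantage survives when both drives are restricted to pairwise terms.

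## References

[1] J. J. Hopfield, Proc. Natl. Acad. Sci. USA **79**, 2554 (1982).
[2] E. Gardner, J. Phys. A **21**, 257 (1988).
[3] P. Rotondo, M. Marcuzzi, J. P. Garrahan, I. Lesanovsky and M. Müller, J. Phys. A **51**, 115301 (2018).
[4] L. Bödeker, E. Fiorelli and M. Müller, *Optimal storage capacity of quantum Hopfield neural networks*, arXiv:2210.07894.
[5] M. Lewenstein *et al.*, Quantum Sci. Technol. **6**, 045002 (2021).
[6] R. D. Barney, S. Bhattacharjee, V. Galitski, K. Agarwal and I. Martin, arXiv:2606.06597.
[7] Q. Hu, K. Agarwal and I. Martin, arXiv:2609.28726.
[8] M. Demircigil, J. Heusel, M. Löwe, S. Upgang and F. Vermet, J. Stat. Phys. **168**, 288 (2017).
[9] M. Ben-Or, D. Gottesman and A. Hassidim, arXiv:1301.1995.
[10] A. Müller-Hermes, D. Reeb and M. M. Wolf, arXiv:1310.2856.
[11] K. Tanabe, arXiv:2611.35518.
[12] OpenAI, *Classical capacity and entropy inequalities for generalized amplitude damping*, preprint, github.com/openai/math (2026).
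[13] S. Beigi and H. Mehrabi, arXiv:2610.28902.
[14] A. D. Wyner and J. Ziv, IEEE Trans. Inf. Theory **19**, 769 (1973).
[15] A. S. Holevo, IEEE Trans. Inf. Theory **44**, 269 (1998); B. Schumacher and M. D. Westmoreland, Phys. Rev. A **56**, 131 (1997).
[16] J. A. Tropp, Found. Comput. Math. **12**, 389 (2012).
[17] D. Petz, Rep. Math. Phys. **23**, 57 (1986).
[18] A. Lesniewski and M. B. Ruskai, J. Math. Phys. **40**, 5702 (1999).

---

# Supplemental Material

## I. Derivation of the retrieval dynamics

We prove Theorem 1, using the typical projectors of quantum channel coding [15].

Under $\mathcal L-i[H_\mu,\cdot]$ the neurons evolve independently. With $\xi=\xi_n^\mu$, the Bloch vector $v$ of neuron $n$ obeys
$$\dot v_x=-\tfrac12v_x,\qquad \dot v_y=-\tfrac12v_y+2\Omega\xi v_z,\qquad \dot v_z=b-v_z-2\Omega\xi v_y. \tag{S1}$$
The fixed point is Eq. (5). The symmetric part of the drift matrix is at most $-1/2$. Hence the one-neuron channel approaches its limit in diamond norm as $O(e^{-t/2})$.

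The pattern average of $\rho_\mu$ is $\bar\rho=\bigotimes_n(1+z\sigma_n^z)/2$, which has the same diagonal as every $\rho_\mu$. Put $a=(g_b(z)-R)/3$, and define the spectral projectors
$$\Pi_\mu=\mathbf 1\{\rho_\mu\ge e^{-N(h(r)+a)}\},\qquad \Pi=\mathbf 1\{\bar\rho\le e^{-N(h(z)-a)}\}.$$
Write $\|X\|_\mu=\|X\rho_\mu^{1/2}\|_2$. By Hoeffding's inequality, $\|1-\Pi_\mu\|_\mu$ and $\|1-\Pi\|_\mu$ are at most $e^{-c_0N}$ for some $c_0>0$. Let $G_\mu=\Pi\Pi_\mu H_\mu\Pi_\mu\Pi$, and let $\kappa=2/(1-r)$ be the inverse of the smallest one-neuron eigenvalue.

*Signal*—We have
$$G_\mu-H_\mu=\Pi\Pi_\mu H_\mu(\Pi_\mu\Pi-1)+(\Pi\Pi_\mu-1)H_\mu.$$
In the first term we use $\|H_\mu\|=N\Omega$. In the second we expand $H_\mu$ and use $\sigma_n^x\rho_\mu\sigma_n^x\le\kappa\rho_\mu$. This gives
$$\|G_\mu-H_\mu\|_\mu\le2N\Omega(1+\sqrt\kappa)\,e^{-c_0N}. \tag{S2}$$

*Crosstalk*—Since $\Pi_\nu\le e^{N(h(r)+a)}\rho_\nu$ and $g_b(z)=h(z)-h(r)$,
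$$p\,\|\mathbb E\,\Pi\Pi_\nu\Pi\|\le p\,e^{-N(g_b(z)-2a)}\le x,\qquad x:=2e^{-aN}.$$
Moreover $\pm G_\nu\le N\Omega\,\Pi\Pi_\nu\Pi$ and $G_\nu^2\le(N\Omega)^2\,\Pi\Pi_\nu\Pi$. Independence of the patterns yields
$$\mathbb E\Big\|\sum_{\nu\ne\mu}G_\nu\Big\|_\mu^2\le p\|\mathbb EG_\nu^2\|+p^2\|\mathbb EG_\nu\|^2\le(N\Omega)^2(x+x^2). \tag{S3}$$

By Eqs. (S2) and (S3), $\mathbb E\|H-H_\mu\|_\mu^2\le e^{-8cN}$ for some $c>0$ and large $N$. We apply Markov's inequality twice. With probability at least $1-e^{-cN}$, all but a fraction $e^{-cN}$ of the patterns satisfy
$$\|H-H_\mu\|_\mu\le e^{-3cN}. \tag{S4}$$

For the norm of $H$ we use the matrix Chernoff bound [16]. For independent $d\times d$ matrices $0\le X_\nu\le1$ with $\|\sum_\nu\mathbb EX_\nu\|\le x$, it gives $\Pr(\|\sum_\nu X_\nu\|\ge k)\le d(ex/k)^k$. Taking $X_\nu=\Pi\Pi_\nu\Pi$ and a large constant $k$ shows that $\|H\|\le kN\Omega$ with probability tending to one.

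*Retrieval*—Fix $\mu$ satisfying Eq. (S4). The corrupted state is a state on $A$ tensored with the restriction of $\rho_\mu$ to the complement. Let $\omega(t)$ be its evolution with $H_\mu$ in place of $H$. It keeps this form, so
$$\omega(t)\le\kappa^{|A|}\rho_\mu,\qquad \|\omega(t)-\rho_\mu\|_1\le K|A|e^{-t/2}.$$
Duhamel's formula and contractivity of the trace norm give
$$\|\rho(t)-\omega(t)\|_1\le\int_0^t\big\|[H-H_\mu,\omega(s)]\big\|_1\,ds\le2t\,\kappa^{|A|/2}e^{-3cN}.$$
Choosing $\delta=2c/\ln\kappa$ proves Eq. (7) for large $N$. $\square$

The two one-neuron states in Eq. (5), taken with equal weights, have Holevo information $g_b(z)$. Random product codewords at any smaller rate can be identified with vanishing average error [15]. Together with Eq. (7) for $A=\emptyset$, this proves $R_Q(b,\beta)\ge\chi_Q(b)$.

## II. Calculation of the optimal capacity

All states in this section have full rank. For $\rho=\sum_kp_k|k\rangle\langle k|$, an operator $V$ and $\eta\ge0$, define
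$$\mathcal E_\eta(V,\rho)=-\sum_{k,l}p_k\,|\langle l|V|k\rangle|^2\,\ln\Big(\eta+\frac{p_l}{p_k}\Big). \tag{S5}$$
Then $\dot S(\rho)=\sum_{n,\pm}\mathcal E_0(\Gamma_{n,\pm},\rho)$.

Equation (S5) is the quasi-entropy of the operator convex function $-\ln(\eta+x)$, with both state arguments equal to $\rho$. Quasi-entropies of operator convex functions are jointly convex [17], so $\mathcal E_\eta$ is convex in $\rho$. In particular:

**(M)** Averaging $\rho$ over conjugations by unitaries that commute with $V$ cannot increase $\mathcal E_\eta(V,\rho)$.

### A. Loss of information at one neuron

Let $A$ be one neuron and $B$ any finite system. Let $\mathcal L_A$ have the jump operators $\Gamma_\pm=\sqrt{(1\pm b)/2}\,\sigma_A^\pm$. For $a=x,y$, the pinching $\mathcal P_a(W)=(W+\sigma_A^aW\sigma_A^a)/2$ describes a measurement of $\sigma_A^a$. We write $D$ for the relative entropy.

**Lemma S1.** *For $|b|\le1$ and states $\rho,\tau$ of $AB$,*
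$$-\frac d{dt}D\big(e^{t\mathcal L_A}\rho\,\big\|\,e^{t\mathcal L_A}\tau\big)\Big|_{t=0}\ \ge\ (1-|b|)\sum_{a=x,y}\big[D(\rho\|\tau)-D(\mathcal P_a\rho\|\mathcal P_a\tau)\big].$$

*Proof.* For $0\le s\le1$ and any operator $W$, put
$$\|W\|_s^2=s\operatorname{tr}\rho W^\dagger W+(1-s)\operatorname{tr}\tau WW^\dagger,\qquad F_s(W)=2\operatorname{Re}\operatorname{tr}W^\dagger(\rho-\tau)-\|W\|_s^2.$$
Let $Q_s(\rho,\tau)=\max_WF_s(W)$. We use the representation [18]
$$D(\rho\|\tau)=\int_0^1(1-s)\,Q_s(\rho,\tau)\,ds. \tag{S6}$$
It follows by expanding $W$ between the eigenbases of $\tau$ and $\rho$, and using
$$\int_0^1\frac{(1-s)(x-y)^2}{sx+(1-s)y}\,ds=x\ln\frac xy-x+y.$$
The maximizer $W$ is unique and smooth in $s,\rho,\tau$. We may therefore differentiate under the integral, and differentiate $Q_s$ at fixed $W$.

Write $|X|^2=X^\dagger X$. The adjoint generator satisfies
$$\mathcal L_A^\dagger(W^\dagger W)=(\mathcal L_A^\dagger W)^\dagger W+W^\dagger\mathcal L_A^\dagger W+\mathcal C(W),\qquad \mathcal C(W)=\sum_\pm\big|[\Gamma_\pm,W]\big|^2.$$
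In $\dot Q_s$, the terms containing $\mathcal L_A^\dagger W$ form the derivative of $F_s$ in the direction $\mathcal L_A^\dagger W$. This vanishes at the maximizer, so
$$-\dot Q_s=s\operatorname{tr}\rho\,\mathcal C(W)+(1-s)\operatorname{tr}\tau\,\mathcal C(W^\dagger).$$
Both jump rates are at least $(1-|b|)/2$. Using $\sigma^\pm=(\sigma^x\pm i\sigma^y)/2$ and $[\sigma_A^a,W]=2\sigma_A^a(W-\mathcal P_aW)$, we get
$$\mathcal C(W)\ \ge\ \frac{1-|b|}4\sum_a\big|[\sigma_A^a,W]\big|^2=(1-|b|)\sum_a|W-\mathcal P_aW|^2.$$
The same holds for $W^\dagger$. Hence $-\dot Q_s\ge(1-|b|)\sum_a\|W-\mathcal P_aW\|_s^2$.

Since $F_s$ is quadratic with its maximum at $W$,
$$\|W-\mathcal P_aW\|_s^2=Q_s(\rho,\tau)-F_s(\mathcal P_aW).$$
The operator $\mathcal P_aW$ commutes with $\sigma_A^a$, so $F_s(\mathcal P_aW)$ is unchanged when $\rho$ and $\tau$ are pinched. It is therefore at most $Q_s(\mathcal P_a\rho,\mathcal P_a\tau)$. Integration using Eq. (S6) finishes the proof. $\square$

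### B. Entropy inequality for $N$ neurons

On $[0,1]$,
$$\psi(u)=\ln2-\sum_{k\ge1}\frac{u^k}{2k(2k-1)}. \tag{S7}$$
Thus $\psi$ is decreasing and concave on $(-\infty,1]$, continuously differentiable for $u<1$, and strictly concave on $[0,1]$.

Put $\varphi_b(z)=\psi(2bz-z^2)$. This function is convex on $[-1,1]$. Indeed, let $u=2bz-z^2$. Where $u<0$ we have $\varphi_b''=1$. Where $0<u<1$, Eq. (S7) gives
$$\varphi_b''=-2\psi'(u)+4(b^2-u)\psi''(u)\ \ge\ -2\psi'(u)+4(1-u)\psi''(u)=\sum_{k\ge0}\frac{u^k}{2k+3}>0.$$
It follows that $g_b=h-\varphi_b$ is concave.

**Lemma S2.** *Let $w=0$, and let $b_n=\tanh\theta_n$ satisfy $|b_n|\le1/2$. Then every state of $N$ neurons obeys*
$$S(\rho)+\dot S(\rho)\ \ge\ \sum_n\varphi_{b_n}(\operatorname{tr}\rho\,\sigma_n^z). \tag{S8}$$

*Proof.* For one neuron with Bloch vector $v$, let $u=|v|^2$. Equation (S1) gives $\dot u=2bv_z-v_z^2-u$. By concavity,
$$S+\dot S=\psi(u)+\psi'(u)\,\dot u\ \ge\ \psi(u+\dot u)=\varphi_b(v_z).$$
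This step holds for every $|b|\le1$.

We now use induction on $N$. Let $A$ be the first neuron and $B$ the rest, and split $\dot S=\dot S_A+\dot S_B$ according to where the jumps act. Measure $\sigma_A^x$ or $\sigma_A^y$, each with probability $1/2$. Let $k$ record the basis and the outcome, let $\pi_k$ be its probability, and let $\rho_B^k$ be the conditional state of $B$.

Apply Lemma S1 with $\tau=\rho_A\otimes\rho_B$. Its left side is $\dot S_A(\rho)-\dot S(\rho_A)$. The brackets on its right side are nonnegative, so we may replace $1-|b_1|$ by $1/2$. Also,
$$D(\rho\|\tau)=S(\rho_A)+S(\rho_B)-S(\rho),\qquad \frac12\sum_aD(\mathcal P_a\rho\|\mathcal P_a\tau)=S(\rho_B)-\sum_k\pi_kS(\rho_B^k).$$
The lemma therefore gives
$$S(\rho)+\dot S_A(\rho)\ \ge\ S(\rho_A)+\dot S(\rho_A)+\sum_k\pi_kS(\rho_B^k).$$
Property (M), together with the block-diagonal form of $\mathcal P_a\rho$, gives
$$\dot S_B(\rho)\ \ge\ \frac12\sum_a\dot S_B(\mathcal P_a\rho)=\sum_k\pi_k\dot S(\rho_B^k).$$
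Add these two inequalities. Apply the one-neuron bound to $\rho_A$ and the induction hypothesis to each $\rho_B^k$. Since $\sum_k\pi_k\rho_B^k=\rho_B$, convexity of the $\varphi_{b_n}$ yields Eq. (S8). $\square$

Now take an ensemble, and let $z_n$ be the magnetizations of its average state. By subadditivity, that state has entropy at most $\sum_nh(z_n)$. Averaging Eq. (S8) and using convexity again,
$$\sum_\mu q_\mu\dot S(\rho_\mu)\ \ge\ I-\sum_ng_{b_n}(z_n). \tag{S9}$$
For $b_n=b$, we integrate as for Eq. (2) and use concavity of $g_b$ over sites and times. This proves Theorem 2.

The function $g_b$ satisfies $g_{-b}(-z)=g_b(z)$. For $b\ge0$ it is nonpositive outside $[0,b]$, and for $z\ge0$ it is nondecreasing in $b$. Thus $g_{b_n}\le\chi_Q(b)$ whenever $|b_n|\le b$. For $(b,0)$ networks with $b\le1/2$, Eq. (1) therefore holds with
$$(\lambda,\chi)=(1,\chi_Q(b)). \tag{S10}$$

### C. Classical drives

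Let $w=0$ and $|b_n|\le b\le1$, and let $\rho$ be diagonal. Denote by $\zeta_n$ the conditional mean of spin $n$ given all the other spins. Conditioning reduces entropy, so $S(\rho)\ge\sum_n\mathbb E\,h(\zeta_n)$. Flips of spin $n$ leave the law of the other spins unchanged, so $\dot S(\rho)=\sum_n\mathbb E[(\zeta_n-b_n)\operatorname{artanh}\zeta_n]$. Hence
$$S+\lambda\dot S\ \ge\ \sum_n\mathbb E\big[h(\zeta_n)+\lambda(\zeta_n-b_n)\operatorname{artanh}\zeta_n\big]. \tag{S11}$$

For $\lambda=1$, the bracket equals $-\sum_\pm\frac{1\pm b_n}2\ln\frac{1\pm\zeta_n}2$, which is convex in $\zeta_n$. Jensen's inequality and subadditivity give
$$\sum_\mu q_\mu\dot S(\rho_\mu)\ \ge\ I-\sum_n(b_n-z_n)\operatorname{artanh}z_n.$$
For diagonal ensembles in $(b,0)$ networks, Eq. (1) thus holds with
$$(\lambda,\chi)=(1,\chi_C(b)). \tag{S12}$$

For $0<z<b$, strict concavity of $\psi$ gives
$$g_b(z)=\psi(z^2)-\psi(2bz-z^2)\ >\ -2z(b-z)\,\psi'(z^2)=(b-z)\operatorname{artanh}z.$$
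The maximum defining $\chi_C(b)$ is attained in this range. Therefore $\chi_Q(b)>\chi_C(b)$.

### D. Operator-valued rates

When $\beta$ is small, a small random sample of the spins almost determines each local field. This reduces the problem to constant rates.

**Lemma S3.** *Let $0<\lambda\le1$ and $\chi\ge0$. Suppose Eq. (1) holds for all $(b,0)$ networks of all sizes. Then it holds for all $(b,\beta)$ networks with $\chi+\varepsilon(\beta)$ in place of $\chi$, where $\varepsilon(\beta)=O(\beta^{2/3}\ln\frac1\beta)$ with an absolute constant. The same statement holds for diagonal ensembles.*

*Proof.* We treat $\delta:=\beta^{2/3}\le1/2$. For larger $\beta$, a constant $\varepsilon$ suffices, by $I\le N\ln2$ and Eq. (S13) below. Put $\eta=\delta^2$ and $\ell=\ln(1/\eta)\ge1$. Since $\ln(\eta+x)\le x$, every $V$ with $\|V\|\le1$ satisfies
$$\mathcal E_0(V,\rho)\ \ge\ \mathcal E_\eta(V,\rho)\ \ge\ -1. \tag{S13}$$

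Choose a random set $P$ containing each neuron independently with probability $\delta$. Let $\hat\Theta_n$ be $\theta_n+\delta^{-1}\sum_{j\in P}w_{nj}\sigma_j^z$, clipped to the range $|\tanh\hat\Theta_n|\le b$. On every spin configuration,
$$\mathbb E_P(\hat\Theta_n-\Theta_n)^2\le\beta^2/\delta. \tag{S14}$$
If $\theta_n$ is infinite, the rates are already constant and we count this difference as zero.

Let $\mathcal T_n$ completely depolarize neuron $n$. Obtain $\rho'$ from $\rho$ by dephasing $P$ in the $z$ basis and applying $(1-\delta)\,\mathrm{id}+\delta\mathcal T_n$ at every $n\notin P$. Fix $n\notin P$ and a sign, and put $\Gamma=\Gamma_{n,\pm}$ and $V=f_\pm(\hat\Theta_n)\sigma_n^\pm$. We claim that
$$\mathcal E_0(V,\rho')\ \le\ \mathcal E_\eta(V,\rho')+4\delta\ \le\ \mathcal E_\eta(V,\rho)+5\delta\ \le\ \mathcal E_0(\Gamma,\rho)+5\delta+\ell\,\big[\operatorname{tr}\rho(\hat\Theta_n-\Theta_n)^2\big]^{1/2}. \tag{S15}$$

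*First inequality.* The state $\tau=\mathcal T_n\rho'$ commutes with $V$ and satisfies $\delta\tau\le\rho'\le4\tau$. Hence $V\rho'V^\dagger\le4\tau\le(4/\delta)\rho'$. Using $\ln(1+x)\le x$ in the eigenbasis of $\rho'$,
$$\mathcal E_0(V,\rho')-\mathcal E_\eta(V,\rho')\le\eta\sum_{k,l}\frac{p_k^2}{p_l}|V_{lk}|^2\le\eta\,\big\|\rho'^{-1/2}V\rho'^{1/2}\big\|^2\le\frac{4\eta}{\delta}=4\delta.$$

*Second inequality.* We can write $\rho'=(1-\delta)\rho''+\delta\tau$, where $\rho''$ is an average of conjugates of $\rho$ by Pauli operators that commute with $V$. Since $[V,\tau]=0$, we have $\mathcal E_\eta(V,\tau)\le0$. Convexity and (M) give $\mathcal E_\eta(V,\rho')\le(1-\delta)\mathcal E_\eta(V,\rho)$. By Eq. (S13), this is at most $\mathcal E_\eta(V,\rho)+\delta$.

*Third inequality.* The quadratic form $\mathcal E_\eta(\cdot,\rho)$ has coefficients of modulus at most $\ell(p_k+p_l)$. Put $\nu(X)^2=\operatorname{tr}\rho(X^\dagger X+XX^\dagger)$. By Cauchy–Schwarz,
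$$|\mathcal E_\eta(V,\rho)-\mathcal E_\eta(\Gamma,\rho)|\le\ell\,\nu(V-\Gamma)\,\nu(V+\Gamma).$$
If $f$ is a real function of the other spins, then $\nu(f\sigma_n^\pm)^2=\operatorname{tr}\rho f^2$. The functions $f_\pm$ are bounded by $1$ and are $\frac12$-Lipschitz. Together with $\mathcal E_\eta\le\mathcal E_0$, this proves Eq. (S15).

Now take an ensemble. The states $\rho'_\mu$ are block diagonal in the configuration $y$ of $P$. On each block, the operators $V$ form a $(b,0)$ network. We apply the hypothesis to the ensemble conditioned on $y$, and average over $y$. Conditioning lowers the Holevo information by at most $|P|\ln2$. With $I'$ the Holevo information of $\{q_\mu,\rho_\mu'\}$, this gives
$$\lambda\sum_\mu q_\mu\sum_{n\notin P,\,\pm}\mathcal E_0(V_{n,\pm},\rho'_\mu)\ \ge\ I'-|P|\ln2-N\chi.$$
The map $\rho\mapsto\rho'$ is a mixture of unitary conjugations. It never lowers the entropy, and raises it by at most the Shannon entropy of the mixing weights. Hence $I'\ge I-|P|\ln2-O(N\delta\ln\frac1\delta)$.

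Finally, use Eq. (S15) for $n\notin P$ and Eq. (S13) for $n\in P$, and average over $P$ using Eq. (S14). The total loss per neuron is
$$O\Big(\delta\ln\frac1\delta+\frac{\ell\beta}{\sqrt\delta}\Big)=O\Big(\beta^{2/3}\ln\frac1\beta\Big).$$
Every step preserves diagonal states. $\square$

Applying Lemma S3 to Eqs. (S12) and (S10), and then Eq. (2), completes parts (i) and (ii) of Theorem 3.

## III. Limiting cases

*Weakly polarized baths*—We prove Theorem 3(iii). Equation (S7) gives $g_b(z)\ge bz-z^2$ on $[0,b]$, with a difference of $O(b^4)$. This proves the statement about $\chi_Q$.

For the classical upper bound, take $\lambda=1/2$ in Eq. (S11). By symmetry we may assume $0\le b_n\le b\le1/2$. Put $d(\zeta)=\operatorname{artanh}\zeta-\zeta$. Then
$$h(\zeta)+\tfrac12\zeta\operatorname{artanh}\zeta-\ln2=\sum_{k\ge2}\frac{(k-1)\,\zeta^{2k}}{2k(2k-1)}\ \ge\ \tfrac14\zeta\,d(\zeta).$$
The bracket in Eq. (S11) is therefore at least
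$$\ln2-\tfrac12b_n\zeta+\tfrac14(\zeta-2b_n)\,d(\zeta).$$
The last term is negative only when $\zeta=2b_nx$ with $0<x<1$. There $d(\zeta)\le(2b_n)^3d(x)$, and $\max_x(1-x)d(x)\approx0.061<1/16$. So the last term is at least $-b^4/4$. Averaging over an ensemble and using $h(z)\le\ln2-z^2/2$,
$$I-\frac12\sum_\mu q_\mu\dot S(\rho_\mu)\ \le\ \sum_n\Big(\frac{b_nz_n-z_n^2}2+\frac{b^4}4\Big)\ \le\ N\Big(\frac{b^2}8+\frac{b^4}4\Big).$$
Lemma S3 and Eq. (2) give the upper bound on $R_C$.

For the lower bound, take independent baths and fix $\gamma>0$. Let $\pi_\mu$ be the product distribution in which spin $n$ has mean $b$ if $\xi_n^\mu=1$, and mean $b/(1+2\gamma)$ otherwise. It is stationary if the spins with $\xi_n^\mu=-1$ are flipped at an additional rate $\gamma$.

Consider the binary channel from $\xi_n^\mu$ to spin $n$. At any rate below its mutual information, Shannon's coding theorem gives patterns and disjoint decoding sets $\mathcal D_\mu$ with $\pi_\mu(\mathcal D_\mu^c)$ exponentially small. Let the drive flip spin $n$ at rate $\gamma$ when the configurations before and after the flip lie in the same $\mathcal D_\mu$, and $\xi_n^\mu=-1$. These rates are symmetric, so they define a classical drive.

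A single flip changes $\pi_\mu$ by a bounded factor. The full generator applied to $\pi_\mu$ therefore has $\ell^1$ norm $O(\gamma N\pi_\mu(\mathcal D_\mu^c))$, and $\pi_\mu$ persists for an exponentially long time. As $\gamma\to\infty$, the mutual information for uniform inputs tends to
$$h(b/2)-\tfrac12\big[h(b)+h(0)\big]\ \ge\ b^2/8,$$
where we used $h''\le-1$. This completes Theorem 3. $\square$

*The fully connected network*—We prove Corollary 4. Evaluating Eq. (4) gives
$$\frac{\chi_Q(1)}{\ln2}\ge\frac{g_1(3/5)}{\ln2}\approx0.4717,\qquad \frac{\chi_C(1)}{\ln2}\approx0.4017.$$
The classical bound is then Theorem 3(i) with $b=1$.

For the quantum bound we must produce a strong field without thresholds. Reserve a block of $M=\lceil N/\ln N\rceil$ neurons. Give each neuron outside the block the weight $\beta/\sqrt M$ from every neuron in the block. Give each neuron in the block the weight $\beta/\sqrt{M-1}$ from every other neuron in it. All other weights vanish, so $\sum_jJ_{nj}^2=N$ holds exactly.

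Prepare the block with all spins up, so that every field is at least $\beta\sqrt{M-1}$. Compare the dissipator with the one that freezes the block and gives the other neurons independent baths with $b=1$. On states with the block fully polarized, the two differ by $O(Ne^{-2\beta\sqrt{M-1}})$ in trace norm.

Now apply Theorem 1 to the other $N-M$ neurons, with $\Omega=1/\sqrt{12}$, so that $z=3/5$. By Duhamel's formula, the additional error tends to zero for all times up to $e^{\beta\sqrt M}$. Since $M=o(N)$, every rate below $g_1(3/5)$ is storable. $\square$
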